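\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\PP}{\mathcal P}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cost}{cost}

\title{A $T^{1/4}$ Law for the Cumulative Constraint Violation of OGD+Projection:
Fixed, Drifting and Random Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization, the OGD+Projection algorithm has regret
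$O(\sqrt T)$ and cumulative constraint violation (CCV) $O(\sqrt T)$ in every fixed
dimension $d$. Balasundaram, Mahendran and Vaze showed that its CCV can be
$\Omega(T^{(d-1)/(2d)})$, using rapidly changing losses that steer the iterate into the
next constraint. We determine what happens when the adversary cannot choose the losses
freely. For one fixed smooth loss and arbitrary constraints, the CCV is
$\widetilde O(T^{1/4})$ in every dimension. No smaller exponent holds in all dimensions,
even for a linear loss. For smooth losses with variation $V$ and gradient noise $\sigma$,
the bound is $\widetilde O(T^{1/4}\sqrt{1+V}+\sigma\sqrt T)$, and each term is necessary up
to a factor $T^{O(1/d)}$. For a fixed loss with a $\nu$-H\"older gradient, the exponent
$1/4$ holds in all dimensions exactly when $\nu\ge1/3$. The upper bounds come from a new
length theorem for self-contracted sequences under an external force. Its unforced case
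improves the constant in the Manselli--Pucci theorem from $d^{O(d)}$ to $2^{O(d)}$, which
is the correct order of growth.
\end{abstract}

\section{Introduction}

Constrained online convex optimization (COCO) is played for $T$ rounds on a convex set
$\cX\subset\R^d$. In round $t$ the learner picks $x_t\in\cX$. It is then shown a convex
loss $f_t$ and a convex constraint function $g_t$. The sets
\[
S_t=\{x\in\cX:\ g_1(x)\le0,\dots,g_t(x)\le0\}
\]
are nested, and $S_T$ is assumed to be nonempty. The learner is judged by
\[
\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),
\qquad
\CCV_T=\sum_{t=1}^T\max\{g_t(x_t),0\}.
\]

The OGD+Projection algorithm takes a gradient step and projects the result onto $S_t$. The
lower bound of \cite{BMVlower} for this algorithm has two ingredients. The losses lead the
iterate along a long tour of concentric spheres, and the constraints cut off a cap at each
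stop. This requires an adversary who can redirect the loss after every cut. Often, however,
the objective is fixed, drifts slowly, or is sampled from a distribution, and only the
constraints are unpredictable. We ask how much violation is possible then.

\subsection{Prior Work}

\textbf{(A) COCO.}
Sinha and Vaze \cite{SV24} obtained regret $O(\sqrt T)$ with CCV $O(\sqrt T\log T)$.
OGD+Projection is due to Vaze and Sinha \cite{VS25} and has regret $O(\sqrt T)$. Its CCV is
$O(T^{1/3})$ for $d=2$ \cite{BMVupper} and $O(\sqrt T)$ for every fixed $d$ \cite{SS26}, and
it can be $\Omega(T^{(d-1)/(2d)})$ \cite{BMVlower}. The constant in \cite{SS26} is
$d^{O(d)}$. Sarkar and Chakrabartty \cite{SC26} obtained polynomial dependence on $d$, with
the same rates in $T$, by a different algorithm.

\textbf{(B) A fixed objective on nested sets.}
Krishna et al.\ \cite{CONES} introduced the problem of minimizing one known function over
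shrinking sets with little movement. For strongly convex or sharp objectives, \cite{CONES}
and \cite{SC26} design special algorithms with at most logarithmic movement. Their lower
bounds use alternating halfspaces to make the constrained minimizer zigzag. This idea is a
precursor of Lemma~\ref{lem:steer} below.

\textbf{(C) Self-contracted curves.}
A curve $\gamma$ is \emph{self-contracted} if
$\|\gamma(t_2)-\gamma(t_3)\|\le\|\gamma(t_1)-\gamma(t_3)\|$ whenever $t_1\le t_2\le t_3$.
Manselli and Pucci \cite{MP91} bounded the length of such steepest descent curves by
$d^{O(d)}$ times the diameter, using mean width. See \cite{DDDL15} for curves with no
assumed regularity and \cite{GBR21} for applications to gradient descent. Stepanov and
Teplitskaya \cite{ST17} proved finite length in every finite-dimensional norm, by an
induction that treats one direction at a time. Our proof has the same broad plan. The bound
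of \cite{SS26} uses this theory, with the gradient steps treated as perturbations. Their
total size is of order $\sqrt T$ even when the loss is a fixed linear function.

\subsection{Our Contributions}

The table gives our bounds on the worst-case CCV of OGD+Projection, with the step sizes of
\cite{BMVlower}. The notation $\widetilde O$ hides $(\log T)^{O(d)}$. Outside the first row,
constants may depend on $d$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Losses & Upper bound & Lower bound\\
\midrule
zero & $2^{O(d)}$ & $2^{\Omega(d)}$\\
fixed, smooth & $\widetilde O(T^{1/4})$ & $\Omega\big(T^{\frac14-\frac1{4(d-1)}}\big)$\\
fixed, $\nu$-H\"older gradient, $\nu\le\frac13$
 & $\widetilde O\big(T^{\frac{1-2\nu}{2-2\nu}}\big)$
 & $\Omega\big(T^{\frac{1-2\nu}{2-2\nu}-\frac5{d+2}}\big)$\\
smooth, variation $V\in[1,\sqrt T]$ & $\widetilde O(T^{1/4}\sqrt V)$
 & $\Omega\big((T^{1/4}\sqrt V)^{1-\frac1d}\big)$\\
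i.i.d., smooth, gradient noise $\sigma$ & $\widetilde O(T^{1/4}+\sigma\sqrt T)$
 & $\Omega\big(\sigma T^{\frac12-\frac2{d+1}}\big)$\\
\bottomrule
\end{tabular}
\end{center}

Thus fixing a smooth loss lowers the limiting exponent, as $d\to\infty$, from $1/2$ to
$1/4$. It does not lower it to zero, because the constraints can do the steering
themselves. Pure noise, or a single loss without a smoothness bound, restores the exponent
$1/2$. The effect of noise can be removed by averaging the losses. This gives regret
$O(\sqrt T)$ and CCV $\widetilde O(T^{1/4})$ for i.i.d.\ smooth losses and adaptive
constraints.

The lower bounds concern this algorithm and are not minimax bounds. For a given $d$, a
factor $T^{O(1/d)}$ remains between our upper and lower bounds on the CCV. For the distance
travelled under a fixed smooth loss, the exponent $1/4$ is exact in every dimension
$d\ge2$. The lower bound for noise uses constraints that depend on the action $x_t$, as the
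protocol allows. We leave open the case of i.i.d.\ smooth losses with constraints fixed in
advance.

\section{OGD+Projection Algorithm}

We take $\cX$ to be the Euclidean unit ball $\cB(0,1)$, and all $f_t$ and $g_t$ to be
$1$-Lipschitz. The algorithm, denoted by $\cA$, is
\begin{equation}\label{eq:alg}
x_{t+1}=\PP_{S_t}\big(x_t-\eta_t\nabla f_t(x_t)\big),\qquad \eta_t=2/\sqrt t,
\end{equation}
where $\PP_S$ is the Euclidean projection onto $S$. As in \cite{BMVlower}, an instance
includes the starting point $x_1$. Since $g_t(x_{t+1})\le0$,
\begin{equation}\label{eq:mov}
\CCV_T\le \Mov_T:=\sum_{t=1}^T\|x_{t+1}-x_t\|.
\end{equation}
A function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. The letter $C$
denotes absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$.
Their values may change from line to line. The main result is the following.

\begin{theorem}\label{thm:upper}
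Let $T\ge2$, and let the constraints be arbitrary.
\begin{enumerate}
\item[(a)] Let $F_1,\dots,F_T$ be any convex, $1$-Lipschitz, $\beta$-smooth functions on
$\cX$, and put
\[
V=\sum_{t<T}\sup_{\cX}|F_t-F_{t+1}|,\qquad
\mathcal E=\sum_{t\le T}\eta_t\|\nabla f_t(x_t)-\nabla F_t(x_t)\|.
\]
Then
\[
\CCV_T\le\Mov_T\le16\beta^2+(C\log T)^{3d}\big(T^{1/4}\sqrt{1+V}+\mathcal E\big).
\]
\item[(b)] Suppose that $f_t=f$ for all $t$, and that
$\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|^\nu$ with $0\le\nu<1$. Then
\[
\CCV_T\le\Mov_T=O\Big((\log T)^{3d/(1-\nu)}\;
T^{\max\{\frac14,\frac{1-2\nu}{2-2\nu}\}}\Big),
\]
with a constant depending only on $d,\beta,\nu$.
\end{enumerate}
\end{theorem}

For a fixed smooth loss, take $F_t=f_t$, so that $V=\mathcal E=0$. For i.i.d.\ smooth losses
with mean $F$ and $\E\|\nabla f_t(x)-\nabla F(x)\|\le\sigma$ for all $x$, take $F_t=F$. Then
$V=0$ and $\E\,\mathcal E\le4\sigma\sqrt T$. Whenever the losses are random, we assume that
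$g_t$ does not depend on the losses of later rounds.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let $T$ be sufficiently large in terms of $d$.
\begin{enumerate}
\item[(a)] For $1\le V\le\sqrt T$, there is an instance with linear losses,
$\sum_{t<T}\sup_\cX|f_t-f_{t+1}|\le V$, and $\CCV_T\ge c_d(T^{1/4}\sqrt V)^{1-1/d}$.
\item[(b)] For every instance in dimension $d-1$ with horizon $\lfloor c_d\sqrt T\rfloor$,
there is an instance in dimension $d$ with horizon $T$, one fixed linear loss, and at least
half the CCV. In particular, for $d\ge3$ a fixed linear loss can give
$\CCV_T\ge c_dT^{\frac14-\frac1{4(d-1)}}$. For $d\ge2$ it can give $\Mov_T\ge T^{1/4}$.
\item[(c)] Let $f_t(x)=\ip{\xi_t}{x}$, with $\xi_t$ i.i.d.\ uniform on the sphere of radius
$\sigma\in(0,1]$. There are constraints $g_t$, each chosen from $t$ and $x_t$ alone, with
$\E\,\CCV_T\ge c_d\,\sigma\,T^{\frac12-\frac2{d+1}}$.
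\item[(d)] For $d\ge3$ and $0\le\nu\le1/3$, there is an instance with one fixed
differentiable loss $f$ such that $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^\nu$ and
$\CCV_T\ge c_dT^{\frac{1-2\nu}{2-2\nu}-\frac5{d+2}}$.
\end{enumerate}
\end{theorem}

The case $V=\sqrt T$ of part (a) is the theorem of \cite{BMVlower}.

\begin{theorem}\label{thm:dim}
Every run of $\cA$ satisfies $\Mov_T\le C^d\big(1+\sum_t\eta_t\|\nabla f_t(x_t)\|\big)$. Every
self-contracted curve in $\R^d$ has length at most $C^d$ times its diameter. Conversely, the
unit ball of $\R^d$ contains a self-contracted polygon of length at least
$\frac12(1.1)^{d-1}$, and this length is the CCV of $\cA$ on an instance with zero losses.
\end{theorem}

\begin{corollary}\label{cor:avg}
Let the losses be i.i.d.\ and $\beta$-smooth. Run \eqref{eq:alg} with
$\bar f_t=\frac1t\sum_{s\le t}f_s$ in place of $f_t$. Then
$\E\,\mathrm{Regret}_T=O(\sqrt T)$ and $\E\,\CCV_T=\widetilde O(T^{1/4})$, with constants
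depending only on $d$ and $\beta$.
\end{corollary}

On a fixed feasible set, the bound $T^{1/4}$ would follow from the descent lemma and
Cauchy--Schwarz. That argument fails here. Each new constraint can push the iterate uphill,
and the total of these pushes is not bounded by the range of the loss. We use the following
geometric statement instead.

\begin{definition}
A \emph{descent sequence} consists of points $x_0,\dots,x_n\in\R^d$ and, for
$1\le i\le n$, heights $h_i\in\R$, weights $w_i\in[\frac12,1]$ and errors $\mu_i\ge0$.
With $\mu(a,b)=\sum_{a<i\le b}\mu_i$, we require for all $1\le i\le j\le n$ that
\begin{equation}\label{eq:desc}
A_i(j):=\|x_{i-1}-x_j\|^2-\|x_i-x_j\|^2+w_i(h_j-h_i)
+\mu_i\big(\|x_i-x_j\|+\mu(i-1,j)\big)\ \ge\ 0 .
\end{equation}
\end{definition}

With constant heights and zero errors, this says that the sequence is self-contracted. In
general, a step may move away from those later points that are higher. The heights need not
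be monotone.

\begin{theorem}\label{thm:length}
Every descent sequence in $\R^d$ satisfies
\[
\sum_{i=1}^n\|x_i-x_{i-1}\|\le\big(C\log(2n)\big)^{3d}
\Big(\|x_0-x_n\|+\mu(0,n)+\sqrt{n\,(h_n-\min\nolimits_ih_i)}\Big).
\]
If the heights are constant, the factor $(C\log(2n))^{3d}$ can be replaced by $C^d$.
\end{theorem}

The total variation of the heights does not appear in this bound. We prove the theorem in
Section~\ref{sec:length}, by induction on $d$. The rest of this section deduces the other
results.

\subsection{Construction of the trajectories and constraint sets}

\paragraph{Constraint sets.}
Given points $x_1,\dots,x_{T+1}\in\cX$, their \emph{hull constraints} are
\[
S_t=\conv\{x_j:j>t\},\qquad g_t=\dist(\cdot,S_t).
\]
These sets are nested and nonempty, and each $g_t$ is convex and $1$-Lipschitz. Put
\[
\Phi(x_1,\dots,x_{T+1})=\sum_{t=1}^T\dist\big(x_t,\conv\{x_j:j>t\}\big).
\]
If $\cA$ follows these points under their hull constraints, its CCV equals $\Phi$. In any run
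of $\cA$, the CCV is at most $\Phi$ of the trajectory, because $g_t\le0$ on the convex hull
of the later iterates.

\begin{lemma}\label{lem:phi}
Orthogonal projection of the points does not increase $\Phi$. Subdividing the edges of the
polygon through the points, or repeating its last point, does not decrease $\Phi$.
\end{lemma}

\begin{proof}
Only subdivision needs an argument. Let $y_0=x_t,y_1,\dots,y_q=x_{t+1}$ subdivide an edge.
Let $K_i$ be the convex hull of $y_i$ and all later points of the subdivided polygon. The
Hausdorff distance between $K_i$ and $K_{i+1}$ is $\dist(y_i,K_{i+1})$, and
$K_q=\conv\{x_j:j>t\}$. The triangle inequality gives
$\dist(x_t,K_q)\le\sum_{i<q}\dist(y_i,K_{i+1})$.
\end{proof}

\paragraph{The tour.}
The next lemma is the layered tour of \cite{BMVlower}, with paraboloids in place of
spheres. We need the additional control of its turning given by (iii).

\begin{lemma}\label{lem:tour}
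Let $k,m\ge2$ and $N=m^{k+1}$. There are $z_1,\dots,z_N\in\cB(0,\frac12)\subset\R^k$ such
that
\begin{enumerate}
\item[(i)] $\dist\big(z_p,\ \conv\{z_{p'}:p'>p\}+(-\infty,0]^k\big)\ge c_k/m^2$ for $p<N$;
\item[(ii)] $\|z_{p+1}-z_p\|\le C_k/m$ for $p<N$;
\item[(iii)] $\sum_{1<p<N}\|z_{p+1}-2z_p+z_{p-1}\|\le C_kN/m^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the pairs $(i,l)\in\{0,\dots,m-1\}^{k-1}\times\{0,\dots,m^2-1\}$ in back-and-forth
order, with $i_1$ changing fastest and $l$ slowest. Consecutive pairs differ by one in a
single entry, and $l$ never decreases. Set
\[
z(i,l)=\big(i/m,\ -(\|i\|^2+l)/m^2\big).
\]
The affine function $\varphi(y,s)=-s-2\ip iy/m+(\|i\|^2-l)/m^2$ takes the value
$(\|i'-i\|^2+l'-l)/m^2$ at $z(i',l')$. So it vanishes at $z(i,l)$ and is at least $1/m^2$ at
all later points. Its gradient has nonpositive entries and norm at most $2\sqrt k$. This
proves (i), and (ii) is immediate. Inside a row in which only $i_1$ changes, the second
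differences have norm $2/m^2$. At the $2N/m$ ends of rows they are at most $C_k/m$. This
proves (iii). Finally, scale all points by $1/(4k)$.
\end{proof}

\paragraph{Steering by constraints.}
A rising and tilting floor can make a fixed linear loss move the iterate along any
sufficiently slow path.

\begin{lemma}\label{lem:steer}
Let $y_1,\dots,y_{T+1}\in\cB(0,\frac12)\subset\R^{d-1}$ satisfy
$\|y_{t+1}-y_t\|\le T^{-3/4}$, and put $x_t=(y_t,\frac{t-1}{2T})$. With the loss
$f(x)=\ip{e_d}{x}$ in every round and the hull constraints, $\cA$ follows
$x_1,\dots,x_{T+1}$.
\end{lemma}

\begin{proof}
For $j>t$,
\[
\ip{x_{t+1}-(x_t-\eta_te_d)}{\,x_j-x_{t+1}}
\ge(j-t-1)\Big(\frac{\eta_t}{2T}-T^{-3/2}\Big)\ge0 .
\]
This is the optimality condition for $x_{t+1}=\PP_{S_t}(x_t-\eta_te_d)$.
\end{proof}

\subsection{Completing the Proofs of Theorems \ref{thm:upper} and \ref{thm:dim}}

Write $v_t=x_{t+1}-x_t$. The optimality condition in \eqref{eq:alg} gives, for every
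$u\in S_t$,
\begin{equation}\label{eq:proj}
\|x_{t+1}-u\|^2\le\|x_t-u\|^2-\|v_t\|^2+2\eta_t\ip{\nabla f_t(x_t)}{u-x_{t+1}} .
\end{equation}
Since the sets are nested, we may take $u=x_{j+1}$ for any $j\ge t$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Let $n_0\ge1$ be the least power of two with $n_0\ge4\beta^2$. The rounds $t<n_0$
contribute at most $16\beta^2$ to $\Mov_T$. For $t\ge n_0$ we have $\eta_t\beta\le1$.
Convexity and smoothness give
\[
\ip{\nabla F_t(x_t)}{u-x_{t+1}}\le F_t(u)-F_t(x_{t+1})+\tfrac\beta2\|v_t\|^2 .
\]
Define
\[
\phi_t=F_t(x_{t+1})+\sum_{s<t}\sup_\cX|F_s-F_{s+1}|,\qquad
\mu_t=2\eta_t\|\nabla f_t(x_t)-\nabla F_t(x_t)\| .
\]
For $j\ge t$ we have $F_t(x_{j+1})-F_t(x_{t+1})\le\phi_j-\phi_t\le2+2V$. Hence
\eqref{eq:proj} yields
\begin{equation}\label{eq:evi}
\|x_{t+1}-x_{j+1}\|^2\le\|x_t-x_{j+1}\|^2+2\eta_t(\phi_j-\phi_t)
+\mu_t\|x_{t+1}-x_{j+1}\| .
\end{equation}
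Consider an epoch $n\le t\le\min\{2n-1,T\}$, where $n\ge n_0$ is a power of two. By
\eqref{eq:evi}, its iterates form a descent sequence. The step from $x_t$ to $x_{t+1}$ has
weight $\eta_t/\eta_n\in[\frac12,1]$, height $2\eta_n\phi_t$ and error $\mu_t$. Put
$K=(C\log T)^{3d}$. By Theorem~\ref{thm:length}, the movement $\Lambda_n$ in this epoch
satisfies
\begin{equation}\label{eq:epoch}
\Lambda_n\le K\Big(2+\sum_{t\text{ in the epoch}}\mu_t+\sqrt{2n\eta_n(2+2V)}\Big).
\end{equation}
Since $n\eta_n=2\sqrt n$, summing over the epochs proves (a).

(b) Use convexity at $x_{t+1}$ instead:
\[
\ip{\nabla f(x_t)}{u-x_{t+1}}\le f(u)-f(x_{t+1})+\beta\|v_t\|^\nu\|u-x_{t+1}\| .
\]
Then \eqref{eq:evi} and \eqref{eq:epoch} hold in every epoch with $\phi_t=f(x_{t+1})$, $V=0$
and $\mu_t=2\eta_t\beta\|v_t\|^\nu$. By concavity, the sum of $\|v_t\|^\nu$ over the epoch is
at most $n^{1-\nu}\Lambda_n^\nu$. Therefore
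$\Lambda_n\le CK(n^{1/4}+\beta n^{1/2-\nu}\Lambda_n^\nu)$. One of the two terms on the right
is at least $\Lambda_n/2$, so
\[
\Lambda_n\le2CKn^{1/4}+(2CK\beta)^{1/(1-\nu)}\,n^{\frac{1-2\nu}{2-2\nu}} .
\]
Summing over the epochs proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
By \eqref{eq:proj}, the whole run is a descent sequence with zero heights and errors
$2\eta_t\|\nabla f_t(x_t)\|$. Any finite ordered sample of a self-contracted curve is a
descent sequence with zero heights and zero errors. Both upper bounds follow from
Theorem~\ref{thm:length}.

For the converse, we construct polygons $\gamma$ in the open unit ball, parametrized by arc
length, such that for some $\alpha>0$
\begin{equation}\label{eq:strict}
\ip{\gamma'(s)}{\gamma(t)-\gamma(s)}\ge\alpha(t-s)
\qquad\text{whenever $s<t$ and $\gamma(s)$ is not a vertex.}
\end{equation}
For $d=1$, take the segment $[0,\frac12]$. Given $\gamma$ in $\R^{d-1}$, fix small $b>0$ and
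$0<a\le\alpha b$. Let $z$ be a continuous piecewise linear function with values in $[0,a]$.
We take $z$ constant on the last $b$ units of each edge of $\gamma$, and of slope
$\pm\frac12$ elsewhere. Consider the left side of \eqref{eq:strict} for the curve
$(\gamma,z)$.
\begin{itemize}
\item If $s$ and $t$ lie on the same edge of $\gamma$, it is at least $\frac34(t-s)$.
\item If $z'(s)=0$, it is at least $\alpha(t-s)$.
\item Otherwise $t-s\ge b$, and it is at least $\alpha(t-s)-a/2\ge\alpha(t-s)/2$.
\end{itemize}
After reparametrization, $(\gamma,z)$ therefore satisfies \eqref{eq:strict} with a new
$\alpha$. For small $a$ and $b$ it stays in the open unit ball. It is also at least $1.1$
times as long as $\gamma$, because $\sqrt5/2>1.1$.

By \eqref{eq:strict}, the final polygon is self-contracted. Letting $s$ increase to a vertex
shows that its vertices satisfy $\ip{x_{t+1}-x_t}{x_j-x_{t+1}}\ge0$ for $j>t$. So under the
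hull constraints $x_{t+1}=\PP_{S_t}(x_t)$, and the CCV equals the length.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:avg}]
Normalize $f_t(0)=0$. Let $F=\E f_1$ and $\zeta_t=\sup_\cX\|\nabla\bar f_t-\nabla F\|$. We use
a standard bound \cite[Example 19.7 and Corollary 19.35]{vdV}. For $t$ i.i.d.\ real functions
on $\cX$ that are bounded by $1$ and $\beta$-Lipschitz, the expected uniform distance between
their average and their mean is $O_{d,\beta}(t^{-1/2})$. Applied to each partial derivative,
it gives $\E\zeta_t=O(t^{-1/2})$.

Apply Theorem~\ref{thm:upper}(a) to the losses $\bar f_t$, with $F_t=F$. Then $V=0$ and
$\E\,\mathcal E=O(\log T)$, which bounds the CCV. For $u\in S_T$, the usual telescoping of
$\|x_t-u\|^2$ gives $\sum_t\ip{\nabla\bar f_t(x_t)}{x_t-u}\le3\sqrt T$. Hence
$\sum_t(F(x_t)-F(u))\le3\sqrt T+2\sum_t\zeta_t$. Finally, $\E f_t(x_t)=\E F(x_t)$, and
$|\sum_tf_t(u)-TF(u)|\le T\zeta_T$ for all $u\in\cX$.
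\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:lower}}

\paragraph{(a) Drifting losses.}
Use Lemma~\ref{lem:tour} with $k=d$ and $m=\lfloor(\kappa T^{1/4}\sqrt V)^{1/d}\rfloor$, where
$\kappa\in(0,1)$ is a small constant depending on $d$. Then $m^d\le\kappa\sqrt T$ and
$N\le T$. Let $(x_t)$ cross each edge of the tour in $q=\lfloor T/N\rfloor\ge T/(2N)$ equal
steps $v_t=x_{t+1}-x_t$, and then stay at $z_N$. Take the hull constraints and
$f_t(x)=-\ip{v_t}{x}/\eta_t$, so that $\cA$ follows $(x_t)$. By (ii) and (iii),
\[
\|\nabla f_t\|\le\frac{C_d\sqrt T}{mq}\le\frac{C_dm^d}{\sqrt T},\qquad
\sum_{t<T}\sup_\cX|f_t-f_{t+1}|\le\frac{C_d\sqrt T}{q}\Big(\frac N{m^2}+\frac1m\Big)
\le\frac{C_dm^{2d}}{\sqrt T}.
\]
The term $1/m$ accounts for the final stop and for the change in $\eta_t$. For small
$\kappa$, the two bounds are at most $1$ and $V$. By (i) and Lemma~\ref{lem:phi},
$\CCV_T\ge c_dN/m^2=c_dm^{d-1}$, as claimed.

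\paragraph{(b) A fixed linear loss.}
Take a run in dimension $d-1$ with horizon $n$. By Theorem~\ref{thm:dim}, its trajectory has
length at most $C_d\sqrt n$. Scale it by $\frac12$ and subdivide it into steps of length at
most $T^{-3/4}$. This takes at most $n+C_d\sqrt n\,T^{3/4}$ steps, which is at most $T$ for
$n=\lfloor c_d\sqrt T\rfloor$. Pad the sequence with its last point and apply
Lemma~\ref{lem:steer}. By Lemma~\ref{lem:phi}, the new run has at least half the CCV of the
old one.

For $d\ge3$, part (a) in dimension $d-1$, with horizon $n$ and $V=\sqrt n$, gives a run with
CCV at least $c_dn^{(d-2)/(2(d-1))}$. This yields the stated exponent. For the movement, apply
Lemma~\ref{lem:steer} to a sequence alternating between two points at distance $T^{-3/4}$.

\paragraph{(c) Random losses.}
Let $x_1=0$, $\rho=\sigma/\sqrt T$ and $m=\lceil(KT)^{1/(d+1)}\rceil$, where $K$ is a large
constant depending on $d$. Put $r_l=\rho(1-\frac l{2m^2})$ for $0\le l\le m^2$. Divide time
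into at most $m^2$ layers $l=0,1,\dots$, each of at most $\lceil T/m^2\rceil$ rounds. In a
round $t$ of layer $l$, let $g_t$ be the distance to
\[
\cB(0,r_l)\cap H_t,\qquad H_t=\{x:\ip x{x_t}\le r_{l+1}\|x_t\|\}.
\]
Since $H_t\supset\cB(0,r_{l+1})$, the set $S_t$ is $\cB(0,r_l)$ cut only by the halfspaces of
the current layer. Each of them removes from the sphere of radius $r_l$ a cap of angular
radius at most $C/m$.

Condition on $\xi_1,\dots,\xi_{t-1}$, which determine $x_t$ and $S_t$. The point
$y=x_t-\eta_t\xi_t$ is uniform on the sphere of radius $a=\eta_t\sigma\ge2\rho$ around $x_t$.
Also $\|x_t\|\le\rho$, so $\|y\|\ge r_l$. In terms of the direction $u=y/\|y\|$,
\[
y=\Big(\ip u{x_t}+\sqrt{a^2-\|x_t\|^2+\ip u{x_t}^2}\Big)u ,
\]
which is a $Ca$-Lipschitz function of $u$. So $u$ falls in a given cap of angular radius $C/m$
with probability at most $C_dm^{-(d-1)}$. By a union bound, $r_lu\notin S_t$ has probability
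at most $C_dT/m^{d+1}\le\frac12$.

If $r_lu\in S_t$, then $x_{t+1}=r_lu$, and hence
$g_{t+1}(x_{t+1})\ge r_l-r_{l+1}=\rho/(2m^2)$. This also holds when round $t+1$ begins a new
layer. Thus $\E\,\CCV_T\ge(T-1)\rho/(4m^2)$, as claimed.

\paragraph{(d) A fixed loss with a H\"older gradient.}
Here the iterate will jump back and forth between the tour and a small reflected copy of it.
Take the tour in dimension $k=d-1$, so that $N=m^d$. Translate it by
$(\frac32,\dots,\frac32)$, so that $z_p\in[1,2]^k$. Put $\epsilon=\kappa/m^2$, where
$\kappa\le1$ is a small constant depending on $d$. Let $m$ be the largest integer with
$2N\le\epsilon T$. Then $m=\Theta(T^{1/(d+2)})$, and
$\lambda_t:=\eta_T/\eta_t\in[1-\epsilon,1]$ in the last $2N$ rounds.

Let $t_p=T-2N+2p$ and
$\epsilon_p=\epsilon\lambda_{t_p}/(1-\epsilon\lambda_{t_p})\le\frac32\epsilon$. Prescribe
\[
y_{t_p}=-\epsilon_pz_p,\qquad y_{t_p+1}=z_p\qquad(1\le p\le N).
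\]
We construct a convex function $\Psi$ on $\R^k$ with
\begin{equation}\label{eq:orbit}
y_{t+1}=y_t-\nabla\Psi(y_t)/\lambda_t\qquad(t_1\le t\le T).
\end{equation}
Start from $\Psi_0(y)=\sum_j\psi(y^{(j)})$. Here $\psi'(s)=s/\epsilon$ on $[-3\epsilon,0]$,
$\psi'(s)=s$ on $[0,3]$, and $\psi'$ is extended continuously by constants. By the choice of
$\epsilon_p$, the function $\Psi_0$ satisfies \eqref{eq:orbit} at $t=t_p$. At $t=t_p+1$, with
$p<N$, we need the gradient at $z_p$ to be $z_p+b_p$ rather than $z_p$, where
\[
b_p=\lambda_{t_p+1}(z_p+\epsilon_{p+1}z_{p+1})-z_p,\qquad\|b_p\|\le C_d\epsilon .
\]
By (i), the balls $\cB(z_p,\delta)$ are disjoint and lie in $(0,3)^k$ for some
$\delta=c_d/m^2$. Fix a smooth function $\chi$ that is supported in the unit ball and equals
$1$ near $0$. Set
\[
\Psi(y)=\Psi_0(y)+\sum_{p<N}\chi\big((y-z_p)/\delta\big)\ip{b_p}{y-z_p}.
\]
On these balls $\nabla^2\Psi_0$ is the identity. The added term has a Hessian of norm at most
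$C_d\epsilon/\delta$, which is at most $1$ for small $\kappa$. So $\Psi$ is convex and
satisfies \eqref{eq:orbit}. Its gradient vanishes at $0$, is bounded by $C_d$, and is
$(C_d/\epsilon)$-Lipschitz.

Write $a=y_{t_1}$. On $\R^k\times\R$, define
\[
f(y,s)=\frac{\rho^2}{\eta_T}\,\Psi\Big(\frac{y-sa}{\rho}\Big),\qquad
\rho=\kappa'(\eta_T\epsilon^\nu)^{1/(1-\nu)} .
\]
Its gradient is bounded by $C_d\rho/\eta_T$ and is $C_d/(\epsilon\eta_T)$-Lipschitz. Hence the
gradient has $\nu$-H\"older constant at most $C_d\rho^{1-\nu}\epsilon^{-\nu}/\eta_T$. For a
small constant $\kappa'$ depending on $d$, both this constant and the gradient bound are at
most $1$.

Let $x_t=(\rho a,\rho)$ for $t<t_1$ and $x_t=(\rho y_t,0)$ for $t\ge t_1$, and take the hull
constraints. The gradient of $f$ vanishes at $(\rho a,\rho)$, so $\cA$ stays there through
round $t_1-1$. For $t\ge t_1-1$, the set $S_t$ lies in the hyperplane $\{s=0\}$. The
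projection of $x_t-\eta_t\nabla f(x_t)$ onto this hyperplane is $x_{t+1}\in S_t$. This is
immediate for $t=t_1-1$ and follows from \eqref{eq:orbit} afterwards. So $\cA$ follows
$(x_t)$.

All points $-\epsilon_pz_p$ lie in $z_N+(-\infty,0]^k$. By (i), each visit to $(\rho z_p,0)$
with $p<N$ therefore has violation at least $c_d\rho/m^2$. Since $N\ge c_dT/m^2$ and
$\epsilon^{\nu/(1-\nu)}\ge\sqrt\epsilon$, we get
\[
\CCV_T\ge c_d\,T\rho\,m^{-4}\ge c_d\,T^{\frac{1-2\nu}{2-2\nu}}\,m^{-5}.
\]
This proves (d). \qed

\section{Proof of Theorem \ref{thm:length}}\label{sec:length}

The idea is that a step which approaches both ends of a later chord cannot oscillate much in
the direction of that chord. We cut the sequence into blocks, each with one direction
controlled in this way. Projecting out that direction leaves a descent sequence in one
dimension less, with larger errors. The main difficulty is that a chord is useful only if
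both of its ends are low.

Write $v_i=x_i-x_{i-1}$. A \emph{block} is a nonempty set of steps
$I=(a,b]=\{a+1,\dots,b\}$. Define
\[
r(I)=\|x_a-x_b\|,\qquad \mu(I)=\mu(a,b),\qquad
H(I)=h_b-\min_{i\in I}h_i,\qquad e(I)=\sqrt{|I|\,H(I)} .
\]
The \emph{budget} of $I$, its variation along a unit vector $u$, and its \emph{cost} are
\[
B(I)=r(I)+\mu(I)+14\,e(I),\qquad
\var_u(I)=\sum_{i\in I}|\ip{v_i}{u}|,\qquad
\cost(I)=B(I)+\min_{\|u\|=1}\var_u(I).
\]
Let $B_0=B((0,n])$. We seek a partition of $(0,n]$ whose total cost is not much larger than
$B_0$.

\subsection{Properties of descent sequences}

\begin{lemma}\label{lem:basic}
Let $a<b\le j$. Put $h_*=\min_{a<i\le b}h_i$ and
\[
R=\|x_a-x_j\|,\qquad M=\mu(a,j),\qquad Q=\sqrt{(b-a)\max\{h_j-h_*,0\}} .
\]
Then
\begin{align}
\|x_i-x_j\|&\le R+Q+2M\qquad(a\le i\le b),\label{eq:b1}\\
\sum_{a<i\le b}A_i(j)&\le3(R+Q+M)^2,\label{eq:b2}\\
h_*&\le h_j+6(R+M)^2/(b-a).\label{eq:b3}
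\end{align}
Moreover, for every $j'\ge j$,
\begin{equation}\label{eq:chord}
\begin{split}
2\sum_{a<i\le b}|\ip{v_i}{x_j-x_{j'}}|\le{}&\sum_{a<i\le b}\big(A_i(j)+A_i(j')\big)
+(b-a)|h_j-h_{j'}|\\
&+\mu(a,b)\big(\|x_j-x_{j'}\|+\mu(j,j')\big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $U=\max_{a\le i\le b}\|x_i-x_j\|$. Sum \eqref{eq:desc} from $i=a+1$ to an index that
attains $U$. This gives $U^2\le R^2+Q^2+M(U+M)$, so $U\le M+\sqrt{R^2+Q^2+M^2}$, and
\eqref{eq:b1} follows. Summing over all of $(a,b]$ gives
\[
0\le\sum_{a<i\le b}A_i(j)\le R^2+\sum_{a<i\le b}w_i(h_j-h_i)+M(R+Q+3M).
\]
The middle term on the right is at most $Q^2$, which proves \eqref{eq:b2}. If $h_*>h_j$, then
$Q=0$ and the middle term is at most $-\frac12(b-a)(h_*-h_j)$, which proves \eqref{eq:b3}.
Finally,
\[
A_i(j)-A_i(j')=2\ip{v_i}{x_j-x_{j'}}+w_i(h_j-h_{j'})
+\mu_i\big(\|x_i-x_j\|-\|x_i-x_{j'}\|-\mu(j,j')\big).
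\]
The left side has absolute value at most $A_i(j)+A_i(j')$. Summing over $i$ proves
\eqref{eq:chord}.
\end{proof}

Inequality \eqref{eq:chord} is a one-direction analogue of the interior-ball estimate for
reflected paths in convex sets \cite{Tanaka}. Taking $j=b$ in \eqref{eq:b1} shows that every
block $I=(a,b]$ satisfies
\begin{equation}\label{eq:radius}
\|x_i-x_b\|\le r(I)+e(I)+2\mu(I)\le2B(I)\qquad(a\le i\le b).
\end{equation}

\subsection{Construction of the partition for constant heights}

\begin{lemma}\label{lem:flat}
If the heights are constant, $(0,n]$ has a partition into blocks of total cost at most
$CB_0$.
\end{lemma}

\begin{proof}
Here $B=r+\mu$. We build the blocks from left to right. Suppose the next block starts at
$a<n$. Call $p\in\{a,\dots,n-1\}$ \emph{good for $a$} if some $j>p$ satisfies
\begin{equation}\label{eq:good}
\|x_p-x_j\|>\tfrac14B((a,j]).
\end{equation}
Let $p$ be the largest good index, or $p=a$ if there is none. The next block is $W=(a,p+1]$.

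\textbf{Cost of one block.}
We claim that $\cost(W)\le CB(W)$. By \eqref{eq:radius}, the last step of $W$ has length at
most $2B(W)$. This settles the case $p=a$. Otherwise take $j$ as in \eqref{eq:good}, and put
$D=B((a,j])$. By \eqref{eq:radius}, the points $x_a,\dots,x_j$ are within $4D$ of each other,
so $D>0$. Also $\|x_a-x_p\|\le4B(W)$. For $k\in\{p,j\}$, telescoping gives
\[
\sum_{a<i\le p}A_i(k)\le\|x_a-x_k\|^2-\|x_p-x_k\|^2+5D\mu(W)
\le8D\|x_a-x_p\|+5D\mu(W)\le CD\,B(W).
\]
Apply \eqref{eq:chord} on $(a,p]$ to the chord $x_p-x_j$, whose length exceeds $D/4$. Its
direction $u$ satisfies $\var_u((a,p])\le CB(W)$. This proves the claim.

\textbf{Sum of the budgets.}
Let $W'$ be the block after $W$. It starts at $p+1$, which is not good for $a$. Hence
\[
r(W')\le\tfrac14B(W\cup W')\le\tfrac14\big(B(W)+B(W')\big),
\]
and so $B(W')\le\frac13B(W)+\frac43\mu(W')$. The first block has budget at most $5B_0$, by
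\eqref{eq:radius}. Summing over all blocks gives $\sum_WB(W)\le CB_0$.
\end{proof}

\subsection{Construction of the partition for arbitrary heights}

The next lemma gives a dichotomy. Either a long chord with low ends controls an initial part
of the block, or the block can be split with little increase in budget.

\begin{lemma}\label{lem:split}
Let $0<\theta\le1$, and let $I$ be a block with $|I|\ge4$. Then $I$ can be divided into two
consecutive blocks $I_1,I_2$ such that one of the following holds.
\begin{enumerate}
\item[(1)] $\cost(I_1)\le CB(I)/\theta$, \ $|I_2|\le\frac67|I|$, \ and \
$B(I_2)\le B(I)+2\mu(I)$.
\item[(2)] $|I_1|,|I_2|\le\frac67|I|$ \ and \ $B(I_1)+B(I_2)\le(1+C\theta)B(I)+C\mu(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $I=(a,b]$, $L=|I|$, $B=B(I)$ and $q=\lfloor L/4\rfloor\ge L/7$. Choose in turn
\[
p\in\operatorname*{arg\,min}_{a+q<i\le a+2q}h_i,\qquad
s\in\operatorname*{arg\,min}_{p<i\le a+3q}h_i,\qquad
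k\in\operatorname*{arg\,min}_{s<i\le b}h_i .
\]
Each of the first two ranges contains at least $q$ indices. Apply \eqref{eq:b3} to them with
$j=b$, and use \eqref{eq:radius}. This gives $h_p,h_s\le h_b+54B^2/q$. Also $h_k\le h_b$ and
$H(I)\le B^2/L$. Hence
\begin{equation}\label{eq:low}
0\le h_j-\min_{i\in I}h_i\le CB^2/L\qquad\text{for }j\in\{p,s,k,b\}.
\end{equation}

\textbf{Case 1: $\|x_j-x_b\|>\theta B$ for some $j\in\{p,s,k\}$.}
Then $a+q<j<b$. Take $I_1=(a,j]$ and $I_2=(j,b]$. By \eqref{eq:radius} and \eqref{eq:low},
$B(I_1)\le CB$. The same two estimates and \eqref{eq:b2} give
\[
\sum_{i\in I_1}\big(A_i(j)+A_i(b)\big)\le CB^2,\qquad |I_1|\,|h_j-h_b|\le CB^2 .
\]
So \eqref{eq:chord} gives $\sum_{i\in I_1}|\ip{v_i}{x_j-x_b}|\le CB^2$. Dividing by the length
of the chord shows that $\cost(I_1)\le CB/\theta$.

Next, $|I_2|\le L-q\le\frac67L$ and $H(I_2)\le H(I)$. By \eqref{eq:radius},
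\[
B(I_2)\le\big(r(I)+e(I)+2\mu(I)\big)+\mu(I)+14\sqrt{6/7}\;e(I)\le B+2\mu(I),
\]
because $1+14\sqrt{6/7}<14$. Thus (1) holds.

\textbf{Case 2: $x_p$, $x_s$ and $x_k$ are all within $\theta B$ of $x_b$.}
Take $I_1=(a,s]$ and $I_2=(s,b]$. Both have size at most $\frac67L$. We claim that
\[
h_s\le h_k+6\big(2\theta B+\mu(I)\big)^2/q .
\]
If $k\le a+3q$, then $h_s\le h_k$ by the choice of $s$. Otherwise, apply \eqref{eq:b3} to
$(p,a+3q]$ with $j=k$, and use $\|x_p-x_k\|\le2\theta B$. This proves the claim. Consequently
\[
H(I_1)+H(I_2)=\Big(h_s-\min_{i\in I_1}h_i\Big)+(h_b-h_k)
\le H(I)+C\big(\theta B+\mu(I)\big)^2/L .
\]
By Cauchy--Schwarz,
\[
e(I_1)+e(I_2)\le\sqrt{L\big(H(I_1)+H(I_2)\big)}\le e(I)+C\big(\theta B+\mu(I)\big).
\]
Finally, $r(I_1)+r(I_2)\le r(I)+2\theta B$, and $\mu$ is additive. Thus (2) holds.
\end{proof}

\begin{lemma}\label{lem:general}
For arbitrary heights, $(0,n]$ has a partition into blocks of total cost at most
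$C\log^3(2n)\,B_0$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil7\ln(2n)\rceil$ and $\theta=1/\ell$. Start with the single active block
$(0,n]$, and proceed in generations. An active block $I$ of size at most $3$ is finished. By
\eqref{eq:radius}, its cost is at most $CB(I)$. Divide every other active block by
Lemma~\ref{lem:split}. In case (1), $I_1$ is finished and $I_2$ becomes active. In case (2),
both parts become active.

Active sizes shrink by the factor $6/7$, so there are at most $\ell$ generations. Let $Z_g$ be
the total budget of the active blocks in generation $g$. These blocks are disjoint, so
\[
Z_0=B_0,\qquad Z_{g+1}\le(1+C/\ell)Z_g+C\mu(0,n).
\]
Hence $Z_g\le C\ell B_0$ in every generation. The blocks finished in generation $g$ have total
cost at most $CZ_g/\theta\le C\ell^2B_0$. The finished blocks partition $(0,n]$, and their
total cost is at most $C\ell^3B_0$.
\end{proof}

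\subsection{Induction on the dimension}

\begin{lemma}\label{lem:project}
Let $u$ be a unit vector, and let $y_i$ be the orthogonal projection of $x_i$ onto $u^\perp$.
Then $(y_i)$ is a descent sequence with the same heights and weights, and with errors
$\mu_i'=\mu_i+2|\ip{v_i}{u}|$.
\end{lemma}

\begin{proof}
Put $z_i=\ip{x_i}{u}$ and $\omega_i=|z_i-z_{i-1}|$. Fix $i\le j$ and let
$\Omega=\omega_i+\dots+\omega_j$. Then
\[
(z_{i-1}-z_j)^2-(z_i-z_j)^2\le2\omega_i\Omega,\qquad
\|x_i-x_j\|\le\|y_i-y_j\|+\Omega .
\]
Moreover,
\[
2\omega_i\Omega+\mu_i\big(\|y_i-y_j\|+\Omega+\mu(i-1,j)\big)
\le\mu_i'\big(\|y_i-y_j\|+\mu'(i-1,j)\big).
\]
So the expression \eqref{eq:desc} for the projected sequence is at least $A_i(j)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
Let $\Gamma\ge1$ be the factor multiplying $B_0$ in Lemma~\ref{lem:general}, or in
Lemma~\ref{lem:flat} if the heights are constant. It does not depend on $d$. Let $K_d$ be the
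least constant such that every descent sequence of the corresponding kind in $\R^d$, with at
most $n$ steps, has length at most $K_d$ times its budget. Then $K_0=0$.

Let $d\ge1$, and take the partition given by the relevant lemma. For a block $W$ of it, let
$u$ minimize $\var_u(W)$. The restriction of the sequence to $W$ is a descent sequence. By
Lemma~\ref{lem:project}, its projection onto $u^\perp$ is a descent sequence in dimension
$d-1$, with budget at most $B(W)+2\var_u(W)$. Therefore
\[
\sum_{i\in W}\|v_i\|\le\var_u(W)+K_{d-1}\big(B(W)+2\var_u(W)\big)
\le(1+2K_{d-1})\cost(W).
\]
Summing over the blocks gives $K_d\le(1+2K_{d-1})\Gamma$. Hence $K_d\le(3\Gamma)^d$, which
proves both claims.
\end{proof}

\end{document}
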